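# The Effective Rank of Multi-Dimensional Hyena Filters with Sign Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hyena N-D layer generates a kernel on an $r\times\cdots\times r$ grid from a feed-forward network. Zimerman and Wolf showed that sign activations and width $2Nr$ suffice for rank $r$. We study how far such kernels can be from product filters, in their model (identity positional encoding, no window) and for fixed $N\ge3$. Our measure is the effective rank, the squared ratio of nuclear to Frobenius norm, which governs approximation by sums of product filters with bounded cancellation. All bounds hold up to polylogarithmic factors.

Their architecture already attains $r^{N-1}$, the largest effective rank of any tensor. At width $F$ and any depth, the effective rank is at most $(Fr)^{N/2}$. For $N\ge6$, we attain this bound at every width from a fixed power of $\log r$ to $r^{1-1/(\lfloor N/2\rfloor-1)}$. For every $N\ge3$, the maximum $r^{N-1}$ requires width $r^{1-2/N}$ and is reached at width $r^{1-1/(\lfloor N/2\rfloor+1)}$. These last two constructions have polylogarithmic depth.

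## 1 Introduction

A global convolution over $N$ axes of length $r$ has $r^N$ coefficients per channel, so its kernel is usually generated implicitly. One option is an outer product of $N$ one-dimensional filters, as in S4ND (Nguyen et al. 2022). Another is to evaluate a feed-forward network (FFN) at every grid point, as in Hyena N-D (Zimerman and Wolf 2023).

Zimerman and Wolf compare these options by tensor rank. A product filter has rank one, whereas an FFN of width $2Nr$ expresses the identity tensor, of rank $r$. They interpret this linear relation between width and rank as a bias toward low rank. For $N\ge3$, however, a typical tensor needs on the order of $r^{N-1}$ product terms. Their result leaves open how much of this range an FFN reaches, and whether a small width imposes any restriction.

We address both questions for the effective rank. Up to polylogarithmic factors, we show that (i) their architecture attains the maximum $r^{N-1}$, (ii) width $F$ limits the effective rank to $(Fr)^{N/2}$ at every depth, and (iii) a deeper network of sublinear width attains the maximum. For $N\ge6$ and widths above a fixed power of $\log r$, the largest effective rank is

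$$\min\{(Fr)^{N/2},\ r^{N-1}\},$$

except possibly when $\log_rF$ lies in an interval of length $O(1/N^2)$.

## 2 Background and Notations

**Implicit N-D filters.** Hyena N-D extends the Hyena layer (Poli et al. 2023), and its use of tensor rank follows Cohen, Sharir, and Shashua (2016). Wessels et al. (2026) develop a version with sine activations. Ashtari et al. (2026) analyze coordinate models that have an explicit low-rank factorization, and bound their error from below by matricization. A matricization cannot certify more than $r^{\lfloor N/2\rfloor}$ terms. We know of no earlier bound on effective rank in terms of the width of a sign network.

**Effective rank.** A *product filter* is a real tensor $u_1\otimes\cdots\otimes u_N$. We write $\|K\|_2$ for the Frobenius norm and $\|K\|_\sigma$ for the largest inner product of $K$ with a unit product filter. The dual norm $\|K\|_*$ is the minimum of $\sum_i\|P_i\|_2$ over decompositions $K=\sum_iP_i$ into product filters. For $K\ne0$, put

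$$\operatorname{er}(K)=\frac{\|K\|_*^2}{\|K\|_2^2},\qquad 
\operatorname{er}_\varepsilon(K)=\min_{\|K'-K\|_2\le\varepsilon\|K\|_2}\frac{\|K'\|_*^2}{\|K\|_2^2}.$$

Decomposing $K$ into axis-parallel lines gives $\operatorname{er}_\varepsilon(K)\le\operatorname{er}(K)\le r^{N-1}$. The identity tensor has effective rank $r$.

These quantities count product filters in the following sense.

- Suppose $P_1+\dots+P_R$ approximates $K$ to relative error $\varepsilon$, and $\sum_i\|P_i\|_2^2\le C\|K\|_2^2$. Cauchy–Schwarz gives $R\ge\operatorname{er}_\varepsilon(K)/C$.
- Conversely, sample $R=\lceil\operatorname{er}(K)/\delta^2\rceil$ terms of an optimal decomposition in proportion to their norms, and rescale each to norm $\|K\|_*/R$. For $\delta\le1$, some sample has relative error at most $\delta$ and satisfies the above condition with $C=1$. This is Maurey's method (Pisier 1981).

**Random tensors.** A tensor with independent Gaussian entries has effective rank of order $r^{N-1}$ (see Tomioka and Suzuki 2014). Boedihardjo (2024) bounds the spectral norm for inhomogeneous independent entries. Latała (2006) and Bandeira et al. (2024) treat correlated entries. Our kernels are strongly correlated, since they are constant on the cells of a hyperplane arrangement. We analyze them with covering arguments in Latała's style, together with a sampling estimate of the kind proved by Rudelson and Vershynin (2008), Aubrun (2009), and Liu (2011).

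**Notation.** Fix $N\ge3$, put $h=\lfloor N/2\rfloor$ and $\varepsilon=2^{-N-1}$, and let $r$ be large in terms of $N$. We write $[n]=\{0,\dots,n-1\}$, $e(t)=e^{2\pi it}$, and $|\cdot|$ for the Euclidean norm. The pairing $\langle\cdot,\cdot\rangle$ is bilinear.

Constants may depend on $N$. The notation $A\lesssim B$ means $A\le(\log r)^{O(1)}B$. An event holds *w.h.p.* if its failure probability can be made at most $r^{-A}$, for any fixed $A$, by adjusting constants. Union bounds over $r^{O(1)}$ such events are therefore allowed.

## 3 Method

We construct three random kernels $K$. Each comes with a *witness* $Z$ that correlates with $K$ but has small spectral norm. Only $K$ has to be computed by the FFN.

**The chain filter.** Let $n=\lfloor r/N\rfloor$ and $z_i=x_1+\dots+x_i$. For $2\le i\le N$, draw independent uniform signs $\xi_i(a,b)$ for $a\in[(i-1)n]$ and $b\in[n]$. On $[n]^N$, set

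$$K(x)=\prod_{i=2}^N\mathbf 1[\xi_i(z_{i-1},x_i)=1],\qquad Z(x)=\prod_{i=2}^N\xi_i(z_{i-1},x_i).$$

Both vanish elsewhere. Chaining bilinear maps in this way parallels the construction of orthogonal tensors by Li et al. (2018).

**Blocks and signs.** The other two kernels have a parameter $f$. Put $s=\lfloor r/f\rfloor$ and $n=fs$. Write $x\in[n]^N$ as $x=sq+y$, with *block* $q\in[f]^N$ and offset $y\in[s]^N$. The kernels and witnesses vanish outside $[n]^N$.

All their signs come from one $\Delta$-wise independent family $\xi$, drawn independently of everything else. To generate it, encode the indices in a binary field of size $r^{O(1)}$ and take one bit of the value of a random polynomial of degree less than $\Delta$.

**The congruence filter** ($N\ge6$, $f\le s^{h-2}$). Put $p=h-1$. Split $x$ into pairs $x^1,\dots,x^p$ and a remaining group $x^0$ of two or three coordinates. Let $\ell_0$ be the following linear form on $x^0$, with coefficients $\alpha_i$.

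- For two coordinates, $Q_0=1$ and $\alpha=(1,1)$.
- For three coordinates, $Q_0$ is the least odd integer at least $\sqrt s$, and $\alpha=(Q_0,Q_0+1,Q_0+2)$.

Choose distinct primes $Q_1,\dots,Q_p$ between $s$ and $O(s)$. Then $Q=Q_0\cdots Q_p=\Theta(s^{N/2-1})$.

For $1\le t\le p$ and $\kappa\in[s]$, draw a form $\ell_{t,\kappa}$ on $x^t$ whose two coefficients are uniform integers in $(Q_t,2Q_t)$. Draw uniform offsets $b_{t,\kappa}\in[Q_t]$ and $b_0\in[Q_0]$. All draws are independent.

For $j\in[f]$, let $\kappa_1(j),\dots,\kappa_{p-1}(j)$ be its base-$s$ digits, and let $\kappa_p(j)$ be their sum modulo $s$. **Any $p-1$ of these labels determine $j$.** When $j$ is fixed, $\ell_t$ and $b_t$ denote the data with label $\kappa_t(j)$.

For $0\le t\le p$, put $c_t=\lfloor\ell_t(q^t)/Q_t\rfloor$. This is strictly increasing in each coordinate of $q^t$. Fix integers $\Gamma=\Theta(f)$ and $s\le M=O(s)$ such that, for all draws and all $x$,

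$$\sum_{t=0}^pc_t\in[\Gamma],\qquad 0\le\sum_{t=0}^p\frac{\ell_t(x^t)+b_t}{Q_t}-s\sum_{t=0}^pc_t<M.$$

If $x^0$ has three coordinates, take $M$ divisible by $(Q_0+1)(Q_0+2)$. Draw independent uniform $\gamma_j\in[\Gamma]$ and $\beta_j\in[M]$, and define

$$L_j(x)=\sum_{t=0}^p\frac{\ell_t(x^t)+b_t}{Q_t}-s\gamma_j-\beta_j,$$

$$\chi(j,q)=\mathbf 1\Big[\sum_{t=0}^pc_t=\gamma_j\Big]\ \xi_0(j,c_1,\dots,c_p,q^0)\prod_{t=1}^p\xi_t(\kappa_t(j),q^t),$$

$$K(x)=\sum_{j\in[f]}\chi(j,q)\,\mathbf 1[L_j(x)=0].$$

Since the moduli are coprime, the single equation $L_j=0$ imposes a separate congruence on every pair. The witness is defined in the proof.

**The slab filter** ($N\ge3$, $f\le s^h$). Put $W=s^h$. Let $\varphi$ equal $(-1)^i\binom Ni$ on $[i,i+1)$ for $0\le i\le N$, and zero elsewhere. For $j\in[f]$, independently draw uniform real parameters

$$a_j\in[W,2W]^N,\qquad b_j\in I=[-N-1,\,2NWn].$$

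Call $a$ *good* if at most $C_0$ integer vectors $d$ have at most $h+1$ nonzero coordinates, $|d|_\infty<s$, and $|a\cdot d|\le N+1$. The constant $C_0$ is chosen in the proof. Set

$$T_j(x)=\mathbf 1[a_j\text{ good}]\,\varphi(a_j\cdot x-b_j),\qquad K(x)=Z(x)=\sum_{j\in[f]}\xi(j,q)\,T_j(x).$$

## 4 Model Analysis

**Assumptions.** As in Zimerman and Wolf, the FFN receives $x\in[r]^N$ directly, uses sign activations, and has no window. Its width is the size of its largest hidden layer. The output is affine unless stated otherwise, and there are no skip connections. In constructions, we read neurons as $0/1$-valued and shift biases to avoid ties.

### 4.1 Complexity

The following lemma turns the last two kernels into networks.

**Lemma 1.** *Let $T_j$, $j\in[f]$, be integer-valued functions of size $O(1)$, each determined by $O(1)$ first-layer neurons. Suppose only $O(\log r)$ of them are nonzero at any point of $[n]^N$. Let $\chi(j,q)\in\{0,\pm1\}$ be computed by a Boolean circuit of size $\lesssim1$ from $j$, $q$, a table entry of $O(\log r)$ bits indexed by $j$, and $O(1)$ queries to $\xi$. Then $\sum_j\chi(j,q)T_j(x)$, extended by zero outside $[n]^N$, has an FFN of width $\lesssim f$ and depth $\lesssim1+\Delta/f^2$.*

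### 4.2 Expressiveness and inductive bias

**Theorem 1.** *An FFN with two hidden layers, of widths $2Nr$ and $r$, and a sign output neuron expresses a $0/1$ kernel with $\operatorname{er}_\varepsilon(K)\gtrsim r^{N-1}$.*

These are the layer sizes that Zimerman and Wolf use for the identity tensor.

**Theorem 2.** *If the first hidden layer has at most $F$ neurons, then, whatever the later layers are, every nonzero kernel satisfies*

$$\operatorname{er}(K)\lesssim\min\{(Fr)^{N/2},\ r^{N-1}\}.$$

**Theorem 3.** *Let $N\ge6$. There is $C=C(N)$ such that, for $(\log r)^C\le F\le r^{1-1/(h-1)}$, an FFN of width at most $F$ and depth $\lesssim1$ expresses a kernel with*

$$\operatorname{er}_\varepsilon(K)\gtrsim(Fr)^{N/2}.$$

**Theorem 4.** *Let $N\ge3$. There is $C=C(N)$ such that, for $(\log r)^C\le F\le r^{1-1/(h+1)}$, an FFN of width at most $F$ and depth $\lesssim1+r/F^2$ expresses a kernel with*

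$$\operatorname{er}_\varepsilon(K)\gtrsim F^{h+1}r^{N-1-h}.$$

*At the upper endpoint, this bound is $r^{N-1}$ and the depth is polylogarithmic.*

The proofs are in the Appendix.

**Inductive bias.** By Theorem 2 and sampling, every width-$F$ kernel is within relative error $\delta\le1$ of a tensor of rank $\lesssim\delta^{-2}(Fr)^{N/2}$. This is a nontrivial restriction when $F$ is polynomially smaller than $r^{1-2/N}$. By Theorem 4, width alone imposes no restriction beyond logarithmic factors once $F\ge r^{1-1/(h+1)}$. For three-dimensional data, these two widths are $r^{1/3}$ and $r^{1/2}$.

**Comparison of the bounds.** The table gives the largest effective rank at each width, suppressing polylogarithmic factors. The second and third rows assume $F\ge(\log r)^C$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Identity construction, $F=2Nr$ | $r$ | $r^{N-1}$ |
| $F\le r^{1-1/(h-1)}$, $N\ge6$ | $(Fr)^{N/2}$ | $(Fr)^{N/2}$ |
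| $F\le r^{1-1/(h+1)}$ | $F^{h+1}r^{N-1-h}$ | $\min\{(Fr)^{N/2},r^{N-1}\}$ |
| $F\ge r^{1-1/(h+1)}$ | $r^{N-1}$ | $r^{N-1}$ |

## 5 Limitations

Our lower bounds concern decompositions with bounded cancellation. They do not bound algebraic tensor rank, for which explicit lower bounds are a long-standing difficulty (Alexeev, Forbes, and Tsimerman 2011). Theorem 2 relies on sign activations and the identity encoding. The results are asymptotic, and do not describe which kernels training selects.

We also leave a gap. For $N\ge6$, it covers $1-\frac1{h-1}<\log_rF<1-\frac1{h+1}$. For $N\le5$, it covers all polynomial widths below $r^{1-1/(h+1)}$. In these ranges, our bounds differ by a factor $\lesssim r/F$ for even $N$, and $\lesssim\sqrt{r/F}$ for odd $N$.

## 6 Discussion and Future Work

The expression $(Fr)^{N/2}=F^N(r/F)^{N/2}$ has a geometric meaning. The first layer creates $O(F^N)$ cells, and a cell of side $r/F$ can contribute $(r/F)^{N/2}$ to the effective rank. Theorem 3 shows that, in its range, these contributions can all add up. We conjecture that Theorem 2 is sharp at every polynomial width. The first open case is whether width $r^{1/3+o(1)}$ gives effective rank $r^{2-o(1)}$ for $N=3$.

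## Appendix: Expressiveness

We state four further lemmas, prove the theorems, and then prove the lemmas. All matrices and tensors below have sides $r^{O(1)}$.

**Lemma 2.** *Let $K,Z$ be random real tensors with entries of size $r^{O(1)}$. Suppose*

$$m:=\mathbb E\|K\|_2^2\ge1,\qquad \mathbb E\langle K,Z\rangle\ge m/2,\qquad \mathbb E\|Z\|_2^2\le2^{N-1}m.$$

*If an event holds w.h.p. and implies $\|Z\|_\sigma\le B$, then some outcome in that event has $\operatorname{er}_\varepsilon(K)=\Omega(m/B^2)$.*

**Lemma 3.** *Consider $J$ random matrices, each of the form $\sum_c\xi_cA_c$ with fixed complex coefficients satisfying*

$$\Big\|\sum_cA_cA_c^*\Big\|,\ \Big\|\sum_cA_c^*A_c\Big\|\le v^2,\qquad \sup_{|u|=|u'|=1}\sum_c|u^TA_cu'|^2\le v_*^2.$$

*If the signs are $C\log(Jr)$-wise independent, for a large constant $C$, then w.h.p. all $J$ matrices have norm $O(v\sqrt{\log r}+v_*\sqrt{\log(Jr)})$.*

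**Lemma 4.** *Take a complex tensor of bounded order with sides at most $d$, entries of modulus at most one, and at most one nonzero entry on each axis-parallel line. Multiply its nonzero entries by distinct members of a $Cd\log r$-wise independent sign family. W.h.p., the resulting multilinear form has modulus $\lesssim1$ on all complex unit vectors.*

**Lemma 5.** *Let $U_1,\dots,U_J$ be independent random complex matrices of the same size, with $J\le r^{O(1)}$ and $\|U_j\|\le1$. Suppose $\sum_j\mathbb E|\langle U_j,X\rangle|^2\le B\|X\|_2^2$ for every complex matrix $X$. Then w.h.p.*

$$\sup_{|v|=|v'|=1}\sum_j|v^TU_jv'|^2\lesssim1+B.$$

Lemma 4 is a weak form of Boedihardjo's bound, with limited independence. Lemma 5 is a variant of the estimates of Aubrun and Liu.

Call a vector *$k$-flat* if it has exactly $k$ nonzero entries, each $\pm k^{-1/2}$. Sorting the coordinates of $z\in\mathbb R^d$ by absolute value gives

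$$|z|\le\sqrt{1+\ln d}\ \max_{w\text{ flat}}\langle w,z\rangle.\tag{1}$$

For Theorems 3 and 4, take $f=\lfloor F/(\log r)^{C'}\rfloor$, where $C'$ is large enough that Lemma 1 gives width at most $F$. The stated ranges of $F$ then imply $f\le s^{h-2}$ and $f\le s^h$, respectively. Also $n\ge r/2$.

### Proof of Theorem 1

**The network.** Use the chain filter. For each $i\ge2$, the first layer tests $z_{i-1}\ge a$ for $1\le a\le(i-1)n$, and $x_i\ge b$ for $1\le b\le n$. This takes at most $N^2n\le Nr$ neurons. The indicators of $z_{i-1}=a$, for $a\in[(i-1)n]$, and of $x_i=b$, for $b\in[n]$, are affine in their outputs.

For each $i\ge2$ and $b\in[n]$, a second-layer neuron tests

$$\mathbf 1[x_i=b]+\sum_{a:\,\xi_i(a,b)=1}\mathbf 1[z_{i-1}=a]\ge2.$$

There are at most $r$ of these, and at most one fires for each $i$. The output tests whether $N-1$ of them fire. It equals $K$, including outside $[n]^N$.

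**The witness.** We have $m=2^{1-N}n^N$, $\langle K,Z\rangle=\|K\|_2^2$, and $\|Z\|_2^2=n^N$. Given unit vectors $u_i$, put $w_1=u_1$ and

$$w_i(c)=\sum_{a+b=c}\xi_i(a,b)\,w_{i-1}(a)\,u_i(b).$$

By Lemma 4, w.h.p. each of these bilinear maps has norm $\lesssim1$. Hence

$$\langle Z,u_1\otimes\cdots\otimes u_N\rangle=\sum_cw_N(c)\lesssim\sqrt r.$$

Lemma 2 gives $\operatorname{er}_\varepsilon(K)\gtrsim r^{N-1}$ for some outcome. ∎

### Proof of Theorem 2

We may assume $F\le r$. Put $s=\lceil r/F\rceil$.

**Partition.** On the grid, each first-layer neuron is determined by at most two halfspaces whose boundaries miss the grid. Add $O(F)$ axis-parallel hyperplanes that enclose the grid and divide it into boxes of side at most $s$. Perturb all the hyperplanes into general position without crossing a grid point.

The arrangement has $O(F^N)$ vertices, each belonging to $O(1)$ flags of faces. Barycentric subdivision of its bounded cells therefore produces $O(F^N)$ relatively open simplices. These partition the grid into sets $P$ on which $K$ has a constant value $K_P$. Each $P$ lies in one box and is cut out by at most $2N+1$ halfspaces.

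**One piece.** A halfspace on the grid has a description with integer coefficients of size $r^{O(1)}$. To see this, write separation as a linear program with margin one and apply Cramer's rule at a vertex. Its indicator is thus the indicator of an interval in a cyclic group of order $r^{O(1)}$, composed with a linear form.

The Fourier coefficients of such an interval have absolute sum $O(\log r)$. Multiplying these expansions writes $\mathbf 1_P$ as a combination of functions $\mathbf 1_{\rm box}(x)e(\zeta\cdot x)$, with absolute coefficient sum $\lesssim1$. Each of these functions is a complex product tensor. Its real and imaginary parts have nuclear norm at most $(2s)^{N/2}$.

Trivially $\|\mathbf 1_P\|_*\le|P|$. Taking the geometric mean of the two bounds gives $\|\mathbf 1_P\|_*\lesssim |P|^{1/2}s^{N/4}$. By Cauchy–Schwarz,

$$\|K\|_*\lesssim s^{N/4}\sum_P|K_P|\,|P|^{1/2}\lesssim s^{N/4}F^{N/2}\|K\|_2.$$

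Squaring proves the theorem. ∎

### Proof of Theorem 3

Use the congruence filter, with $\Delta$ a large constant multiple of $f^2\log r$.

**The network.** Two neurons test $L_j(x)=0$. Given all forms and offsets $b$, these events are independent over $j$ and have probability $O(1/f)$. Thus w.h.p. every point lies on $O(\log r)$ of the hyperplanes. Lemma 1 gives the required width and depth.

**The witness.** We remove the few frequencies at which the random hyperplanes are poorly distributed. For $t\ge1$, let $a$ be a uniform integer in $(Q_t,2Q_t)$, and define

$$D_t(\eta)=\sum_{|d|<s}\big|\mathbb E_a\,e(\eta ad)\big|.$$

Let $\tau$ be uniform in $M^{-1}\mathbb Z/Q\mathbb Z$. For $0<|d|<s$, the quantity $d\tau/Q_t$ is uniform on a subgroup of $\mathbb R/\mathbb Z$ of order at least $Q_t$. The geometric series bound

$$|\mathbb E_ae(\zeta a)|\le\min\Big\{1,\ \frac1{2(Q_t-1)\operatorname{dist}(\zeta,\mathbb Z)}\Big\}$$

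shows that this $d$ contributes $O((\log r)/Q_t)$ to $\mathbb E D_t(\tau/Q_t)$. Hence $\mathbb E D_t(\tau/Q_t)=O(\log r)$.

Put $\omega_t(\eta)=\mathbf 1[D_t(\eta)\le\Lambda]$ and $\omega(\tau)=\prod_{t\ge1}\omega_t(\tau/Q_t)$. By Markov's inequality, some $\Lambda=O(\log r)$ gives $\bar\omega:=\mathbb E\omega\ge1/2$. Define

$$\psi(L)=\mathbb E_\tau\,\omega(\tau)e(\tau L),\qquad Z(x)=\sum_j\chi(j,q)\,\psi(L_j(x)).$$

The function $\omega$ is even, so $Z$ is real.

**Moments.** The event $\chi(j,q)\ne0$ has probability $1/\Gamma$ and implies $|L_j(x)|<M$. Given the forms and $\gamma_j$, the Chinese remainder theorem shows that $L_j(x)$ modulo $M$ is uniform in $Q^{-1}\mathbb Z/M\mathbb Z$. On this group, $\psi(0)=\bar\omega$, and Parseval gives $\mathbb E\psi^2=\bar\omega/(MQ)$. Terms with different $j$ are uncorrelated because of $\xi_0$. Therefore

$$m=\frac{fn^N}{\Gamma MQ}=\Theta\big((fr)^{N/2}\big),\qquad \mathbb E\langle K,Z\rangle=\mathbb E\|Z\|_2^2=\bar\omega m.$$

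By Lemma 2, it remains to prove that w.h.p. $\|Z\|_\sigma\lesssim1$.

**Separating the groups.** Write $\tau=\theta+\lambda$, with $\theta\in M^{-1}[M]$ and $\lambda\in[Q]$. The residues $\lambda_t=\lambda\bmod Q_t$ are independent and uniform. With $\eta_t=(\theta+\lambda_t)/Q_t$, we have

$$e(\tau L_j(x))=e(-\theta(s\gamma_j+\beta_j))\prod_{t=0}^pe\big(\eta_t(\ell_t(x^t)+b_t)\big).\tag{2}$$

Fix $\theta$ and $t\ge1$. For $q\in[f]^2$, define an $s\times s$ matrix, indexed by $y\in[s]^2$, by

$$U_{\kappa,q}(y)=\mathbb E_{\lambda_t}\,\omega_t(\eta_t)\,e\big(\eta_t(\ell_{t,\kappa}(sq+y)+b_{t,\kappa})\big).$$

For either coefficient $a$ of $\ell_{t,\kappa}$, the matrix $Q_t^{-1/2}e(\eta_tay)$, indexed by $(y,\lambda_t)\in[s]\times[Q_t]$, has orthonormal rows. Indeed, $a$ is invertible modulo $Q_t\ge s$. The matrix $U_{\kappa,q}$ factors through these two matrices and a diagonal contraction, so $\|U_{\kappa,q}\|\le1$.

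Averaging over $b_{t,\kappa}$ makes different $\lambda_t$ orthogonal. Averaging next over the two coefficients, and bounding the resulting quadratic form by its absolute row sums, gives

$$\mathbb E|\langle U_{\kappa,q},X\rangle|^2\le Q_t^{-2}\sum_{\lambda_t}\omega_t(\eta_t)D_t(\eta_t)^2\|X\|_2^2\le\frac{\Lambda^2}{Q_t}\|X\|_2^2.$$

These matrices are independent over $\kappa\in[s]$. By Lemma 5, w.h.p., for all $t,\theta,q$,

$$\sum_\kappa|v^TU_{\kappa,q}v'|^2\lesssim|v|^2|v'|^2.\tag{3}$$

Fix forms and offsets for which (3) holds.

**One pair.** Divide vectors $u,u'\in\mathbb R^n$ into blocks of length $s$. For the at most $f$ labels $\kappa$ in use, put $c(\kappa,q)=\lfloor\ell_{t,\kappa}(q)/Q_t\rfloor$ and

$$\mu_t(u,u')_{\kappa,c}=\sum_{q:\,c(\kappa,q)=c}\xi_t(\kappa,q)\,u_{q_1}^TU_{\kappa,q}u'_{q_2}.$$

This vector has $O(f^2)$ coordinates. For a $k$-flat $w$, the bilinear form $\langle w,\mu_t\rangle$ has matrix

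$$\sum_{\kappa,q}\xi_t(\kappa,q)\,w_{\kappa,c(\kappa,q)}\,E_{q_1q_2}\otimes U_{\kappa,q},$$

where $E_{q_1q_2}$ is a matrix unit.

Since $c(\kappa,q)$ is injective in each coordinate of $q$, the squared weights in any block row or block column sum to at most one. Thus Lemma 3 applies with $v=1$. By (3), it applies with $v_*\lesssim k^{-1/2}$. There are $r^{O(k)}$ choices of $w$, so w.h.p. all these matrices have norm $\lesssim1$. Applying (1) to real and imaginary parts gives, for all $t$ and $\theta$,

$$|\mu_t(u,u')|\lesssim|u||u'|.\tag{4}$$

**Joining the pairs.** Let $u_1,\dots,u_N$ be unit vectors. For coordinates $i$ in the remaining group, define $\hat u_i(\zeta)\in\mathbb C^f$ by

$$\hat u_i(\zeta)_q=\sum_{y\in[s]}u_i(sq+y)\,e(\zeta(sq+y)).$$

By (2), $\langle Z,u_1\otimes\cdots\otimes u_N\rangle$ is the average over $\theta,\lambda_0$ of $e(\eta_0b_0)$ times

$$\sum_{\substack{j,c_1,\dots,c_p,q^0\\c_0+\dots+c_p=\gamma_j}}\xi_0(j,c_1,\dots,c_p,q^0)\,e(-\theta(s\gamma_j+\beta_j))\prod_{t=1}^p\mu_t(u_{2t-1},u_{2t})_{\kappa_t(j),c_t}\prod_{i>2p}\hat u_i(\alpha_i\eta_0)_{q_i}.$$

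For fixed $\theta$, regard this as a multilinear form in the vectors $\mu_t$ and $\hat u_i$. Fix all its indices but one. At least $p-1$ labels remain fixed, and they determine $j$. The equation $\sum_t c_t=\gamma_j$ then leaves at most one value for the last index. Lemma 4 therefore applies. Together with (4), it gives w.h.p., for all unit vectors,

$$|\langle Z,u_1\otimes\cdots\otimes u_N\rangle|\lesssim\mathbb E_{\eta_0}\prod_{i>2p}|\hat u_i(\alpha_i\eta_0)|,\tag{5}$$

where $\eta_0$ is uniform in $(MQ_0)^{-1}\mathbb Z/\mathbb Z$.

**The remaining group.** Each $|\hat u_i|^2$ is a trigonometric polynomial with frequencies in $(-s,s)$ and constant term at most one. Its average on a coset of a finite subgroup of order at least $s$ is therefore at most one. For two coordinates, Cauchy–Schwarz bounds the average in (5) by one.

For three coordinates, relabel the coefficients as $\alpha_1,\alpha_2,\alpha_3$. They are pairwise coprime and divide $MQ_0$. Adding $\sum_i k_i/\alpha_i$ to $\eta_0$, with independent uniform $k_i\in[\alpha_i]$, preserves its distribution.

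For fixed $\eta_0$, the $i$th factor does not depend on $k_i$. Its argument ranges uniformly over a coset whose order is the product of the other two coefficients, which is at least $s$. The Loomis–Whitney inequality

$$\mathbb E\,g_1(k_2,k_3)\,g_2(k_1,k_3)\,g_3(k_1,k_2)\le\prod_i(\mathbb Eg_i^2)^{1/2}$$

again bounds the average by one. Hence $\|Z\|_\sigma\lesssim1$. ∎

### Proof of Theorem 4

Use the slab filter, with $\Delta$ a large constant multiple of $r\log r$.

**The network and its energy.** For $d\ne0$, the probability that $|a_j\cdot d|\le N+1$ is $O(1/(W|d|_\infty))$. The sum over all $d$ in the definition of a good vector is $O(s^h/W)=O(1)$. We may thus choose $C_0$ so that $a_j$ is good with probability at least $1/2$. Averaging over the signs and the $b_j$ gives

$$m=\Theta(fn^{N-1}/W)=\Theta(f^{h+1}r^{N-1-h}).$$

At each point, the events $T_j(x)\ne0$ are independent and have probability $O(1/f)$. Lemma 1 therefore applies w.h.p. By Lemma 2, it remains to prove that w.h.p. $\|K\|_\sigma\lesssim1$.

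**One slab.** For $\theta\ne0$, the density of $\theta a_j$ modulo $\mathbb Z^N$ is at most $(1+1/|\theta|)^N$. The Fourier transform $\hat\varphi$ vanishes to order $N$ at zero and is square integrable. Plancherel in $b_j$, followed by Parseval on the torus, gives for every complex $X$

$$\mathbb E|\langle T_j,X\rangle|^2\le\frac{\|X\|_2^2}{|I|}\int|\hat\varphi(\theta)|^2(1+1/|\theta|)^N\,d\theta=O\Big(\frac{\|X\|_2^2}{Wn}\Big).\tag{6}$$

Discarding bad slabs only decreases the left side.

Let $T_{j,q}$ be the restriction of $T_j$ to block $q$. Define

$$\Phi(u_1,\dots,u_N)=\big(\langle T_{j,q},u_1\otimes\cdots\otimes u_N\rangle\big)_{j,q}.$$

Then $\|K\|_\sigma$ is the supremum of $\langle\xi,\Phi\rangle$ over the product of the unit balls. Let $\|g\|_{(i)}$ be the supremum of $|\Phi|$ when $u_i=g$ and the other arguments range over their unit balls. This is a seminorm.

**Bounding the seminorms.** By symmetry, take $i=N$. Fix $g$ with $|g|_\infty\le1$, and fix $q'=(q_1,\dots,q_{N-1})$.

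All coordinates of $a_j$ lie in $[W,2W]$. Hence $T_{j,(q',q_N)}$ can be nonzero for at most $3N+1$ consecutive values of $q_N$. Fix a residue class modulo $3N+1$. For each $j$, at most one block in this class contributes. Contract that block with $g$ along the last axis, and reshape the result into a matrix $U_j$ whose rows are indexed by the first $h$ offsets. Put $U_j=0$ if no block contributes.

Fixing a row leaves $N-h\le h+1$ coordinates of the block free, including the contracted one. Fixing a column leaves $h+1$. Since $a_j$ is good whenever $U_j\ne0$, all absolute row and column sums are $O(1)$. Thus $\|U_j\|=O(1)$.

The matrices $U_j$ are independent. Since $|g|^2\le n$, (6) gives

$$\sum_j\mathbb E|\langle U_j,X\rangle|^2=O(f/W)\,\|X\|_2^2=O(\|X\|_2^2).$$

Apply Lemma 5 for every $q'$ and every residue class. In $|\Phi|^2$, the contribution of $q'$ has weight $\prod_{i<N}|u_{i,q_i}|^2$, and these weights sum to at most one. By homogeneity, for every fixed $g$, w.h.p. $\|g\|_{(N)}\lesssim|g|_\infty$.

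Now let $g$ be standard Gaussian. By Fubini and Markov, w.h.p. over the slabs, the exceptional vectors $g$ have Gaussian measure at most $r^{-A}$, for any prescribed $A$. We always have $\|g\|_{(i)}\le r^{O(1)}|g|$. Consequently, w.h.p.

$$\max_i\mathbb E_g\|g\|_{(i)}\le B\quad\text{for some fixed }B\lesssim1.$$

Fix such slabs. A seminorm is a supremum of linear forms, so also $\|w\|_{(i)}=O(B|w|)$ for all $w$.

**Chaining.** The dual Sudakov inequality (Ledoux and Talagrand 1991, §3.3) states that, for any seminorm, the Euclidean unit ball can be covered by $\exp(O((\mathbb E\|g\|/\delta)^2))$ seminorm balls of radius $\delta$. By multilinearity,

$$|\Phi(u)-\Phi(u')|\le\sum_i\|u_i-u_i'\|_{(i)}.$$

Combining this with the volume bound for Euclidean nets, the image of $\Phi$ has a $B2^{-k}$-net with

$$\exp\big(O(\min\{4^k,\ r\log r\})\big)$$

points, for each $k=O(\log r)$.

Expand each value of $\Phi$ into differences of successive net approximations, starting from zero. A difference at level $k$ has length $O(B2^{-k})$. By Lemma 3 for scalars, w.h.p. every such difference has inner product $O(B\sqrt{\log r})$ with $\xi$. After $O(\log r)$ levels, the remainder contributes at most $B$, since $|\xi|\le r^{O(1)}$. Therefore $\|K\|_\sigma\lesssim1$. ∎

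### Proofs of the lemmas

**Proof of Lemma 1.** The first layer contains the neurons for the $T_j$, and the tests $x_i\ge ks$ for $1\le k\le f$. These give the bits of $q$ and membership in $[n]^N$. Later layers copy all values that are still needed.

Repeat the following step $O(\log r)$ times. Select the first unprocessed $j$ with $T_j(x)\ne0$, read its table entry, and add $\chi(j,q)T_j(x)$ to a binary accumulator. Apart from queries to $\xi$, this takes width $\lesssim f$ and depth $\lesssim1$. Finally, clear the accumulator if $x\notin[n]^N$. The output is affine in its bits.

To query $\xi$, first consider a polynomial of degree less than $f^2$, written as $\sum_{b<f}z^{fb}\sum_{a<f}c_{ab}z^a$. Repeated squaring computes all $2f$ powers in parallel. Each bit of each inner sum is the parity of a fixed subset of the $O(f\log r)$ bits of these powers.

The integer sum of that subset is an affine function. Threshold neurons extract its binary digits, from the most significant down, using $O(\log r)$ layers and $O(\log r)$ additional neurons per layer. The remaining field operations also take width $\lesssim f$ and depth $\lesssim1$. Horner's rule in $z^{f^2}$ handles degree less than $\Delta$ in $\lceil\Delta/f^2\rceil$ such rounds. ∎

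**Proof of Lemma 2.** Let $R$ be the supremum of $\operatorname{er}_\varepsilon(K)$ over outcomes in the event with $K\ne0$. On that event, duality gives

$$\langle K,Z\rangle\le B\sqrt R\,\|K\|_2+\varepsilon\|K\|_2\|Z\|_2.$$

The complement contributes at most $m/8$ to the expectation. Also $\varepsilon2^{(N-1)/2}\le1/8$. Cauchy–Schwarz gives $m/2\le B\sqrt{Rm}+m/4$, so $R\ge m/(16B^2)$. ∎

**Proof of Lemma 3.** Let $Y$ be one of the matrices, and first take fully independent signs. The noncommutative Khintchine inequality (Lust-Piquard and Pisier 1991) gives $\mathbb E\|Y\|=O(v\sqrt{\log r})$. The norm is a convex, $v_*$-Lipschitz function of the signs. By Talagrand's (1995) concentration inequality, its deviations are subgaussian with parameter $O(v_*)$. Thus

$$(\mathbb E\|Y\|^k)^{1/k}=O(v\sqrt{\log r}+v_*\sqrt k).$$

For even $k$, the trace $\operatorname{tr}(YY^*)^{k/2}$ is a polynomial of degree at most $k$ in the signs. It lies between $\|Y\|^k$ and $r^{O(1)}\|Y\|^k$. Under $k$-wise independence, the bound on $\mathbb E\|Y\|^k$ therefore loses at most a factor $r^{O(1)}$. Take $k$ a large multiple of $\log(Jr)$, and apply Markov's inequality and a union bound. ∎

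**Proof of Lemma 4.** By (1), and by separating real and imaginary parts, it suffices to consider flat vectors. Let $k$ be the largest of their support sizes. Every line in the corresponding direction has at most one nonzero entry, so the squared moduli of the coefficients of the signs sum to at most $1/k$. There are $r^{O(k)}$ such tuples. Apply Lemma 3 with $v=v_*=k^{-1/2}$, for each $k\le d$. ∎

**Proof of Lemma 5.** We use matrix multiplicative weights to describe all the values $v^TU_jv'$ approximately, as in Aaronson et al. (2018). Let $\mathcal A$ consist of the $4J$ Hermitian contractions

$$\begin{pmatrix}0&i^kU_j\\(i^kU_j)^*&0\end{pmatrix},\qquad k\in[4].$$

For a positive semidefinite matrix $\rho$ of trace one, put $\lambda_j(\rho)=2\operatorname{tr}(U_j\rho_{21})$, where $\rho_{21}$ is its lower left block. The values $\operatorname{tr}(A\rho)$, for $A\in\mathcal A$, are the real parts of $i^k\lambda_j(\rho)$. Taking $\rho=zz^*$ with $z=(\bar v,v')/\sqrt2$ gives $\lambda_j(\rho)=v^TU_jv'$.

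Fix $J^{-1/2}\le\delta\le1$. Start with $H=0$, and write $\rho_H=e^H/\operatorname{tr}e^H$. While some $A\in\mathcal A$ has $\operatorname{tr}A(\rho-\rho_H)>\delta$, add $\delta A/2$ to $H$.

The potential $\ln\operatorname{tr}e^H-\operatorname{tr}(H\rho)$ is nonnegative and is initially $O(\log r)$. The Golden–Thompson inequality $\operatorname{tr}e^{H+G}\le\operatorname{tr}(e^He^G)$, together with $e^{tA}\preceq I+tA+t^2I$ for $0\le t\le1$, shows that each step lowers it by at least $\delta^2/4$. The process therefore stops within $T=O(\delta^{-2}\log r)$ steps. At that point,

$$|\lambda_j(\rho)-\lambda_j(\rho_H)|\le2\delta\quad\text{for every }j.$$

Now fix a possible sequence of at most $T$ update labels, and condition on the matrices it names. This determines $\rho_H$. For the other indices, the events $|\lambda_j(\rho_H)|>\delta$ are independent. Their probabilities sum to at most $4B/\delta^2$, because $\|2(\rho_H)_{21}\|_2\le2$.

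A Chernoff bound and a union bound over at most $(4J+1)^T$ sequences show that w.h.p., for every $\rho$,

$$\#\{j:|\lambda_j(\rho)|>3\delta\}=O\big(\delta^{-2}(B+\log^2r)\big).$$

Sum over dyadic $\delta$. The values of modulus $O(J^{-1/2})$ contribute $O(1)$ in total, and the lemma follows. ∎
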